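# Multidimensional Online Conversion with Switching Costs: *Robust and Learning-augmented Algorithms for General Norms*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization variant of online conversion with switching costs in $d$ dimensions. A player must buy one unit from $d$ locations before a known deadline $T$. Convex cost functions with marginal prices in $[L,U]$ arrive online, and changes of decision are charged according to a norm. Switching one unit at one location costs at most $\beta\le U/2$. Earlier competitive ratios grow linearly in $\beta$, and reach the trivial order $\theta=U/L$ when $\beta=\Theta(U)$.

For *every monotone norm*, we give a formula for the optimal competitive ratio, accurate to a factor $O(\log^{3/2}(2dT\theta))$. For *arbitrary norms*, we give an upper bound that some norm matches up to a constant, provided $d$ and $T$ are large and $T\le d^{O(1)}$. Suppose that $\beta=\Theta(U)$ and that $d$ and $T$ are sufficiently large polynomials in $\theta$. Up to logarithmic factors, the optimal ratio is then $\theta^{3/5}$ for the Euclidean norm, $\theta^{2/3}$ for the worst monotone norm, and $\theta^{3/4}$ for the worst norm. With the same accuracy and under the same conditions, we determine the consistency-robustness trade-off for untrusted decision advice.

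## 1 Introduction

In *online conversion with switching costs* (OCS), introduced by Lechowicz et al. [14], a player completes a divisible purchase before a deadline and pays for every change in the purchasing rate. The model describes carbon-aware scheduling at a single site. Since many workloads can also move between sites, [14] closes by asking for a generalization to decisions in $\mathbb R^d$. This paper studies that problem, which we call $\mathrm{OCS}_d$.

In one dimension, a norm is just a coefficient $\beta$. In higher dimensions, it describes how the sites interact. Independent restart overheads give an $\ell_1$ norm. A reconfiguration that waits for the slowest site gives an $\ell_\infty$ norm. A penalty on the largest change in a network's line flows has the form $\|A(x_t-x_{t-1})\|_\infty$ for a signed matrix $A$.

$\mathrm{OCS}_d$ draws on two lines of work. In *online search* [10, 17, 21] there is a deadline but no switching cost, and the optimal ratio for minimization is $\Theta(\sqrt\theta)$. In *online metric problems* [5, 11] there is a switching cost but no deadline. Convex function chasing is $O(d)$-competitive [1, 20], and a linear lower bound holds in every norm [8].

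The closest work combines the two. Write $b=\beta/L$. The ratio given in [14] for $d=1$ has order $\sqrt\theta+b$. The follow-up [15] gives the same ratio for weighted $\ell_1$ norms and suggests norm equivalence for other norms. The paper [16] treats allocations on finite metric spaces through tree embeddings. The bounds of [14, 15] do not depend on $T$, and the instances that match them grow arbitrarily long. When $\beta$ is comparable to $U$, they improve on an arbitrary feasible schedule by only a constant factor. This leaves a basic question:

> *For a given horizon, how does the optimal competitive ratio depend on the norm that measures switching?*

These papers also study *learning-augmented* algorithms [18, 19]. The algorithm of [14] averages untrusted advice with a robust schedule, and [15, 16] give horizon-independent trade-offs between consistency and robustness for their metrics. We ask:

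> *How does the norm affect the best trade-off between consistency and robustness?*

### 1.1 Contributions and Techniques

All results concern minimization with a known horizon and $\beta\le U/2$.

**Competitive results.** For each monotone norm, we characterize the optimal ratio up to a factor polylogarithmic in $dT\theta$ (Theorems 3.6 and 3.7). It depends only on how much load can be switched on, at unit cost, within each set of locations. For arbitrary norms, we prove an upper bound that is sublinear in $b$, and we construct a high-dimensional norm that matches it when $T\le d^{O(1)}$ (Theorems 3.2 and 3.3).

| Switching cost | Optimal ratio for $b\ge\sqrt\theta$ | At $\beta=\Theta(U)$ |
|---|---|---|
| $\ell_1$ | $\theta^{1/2}$ | $\theta^{1/2}$ |
| $\ell_2$ | $(\theta^2b)^{1/5}$ | $\theta^{3/5}$ |
| $\ell_p$ | $(\theta^pb^{p-1})^{1/(3p-1)}$ | $\theta^{(2p-1)/(3p-1)}$ |
| worst monotone norm ($\ell_\infty$) | $(\theta b)^{1/3}$ | $\theta^{2/3}$ |
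| worst norm | $(\theta b^2)^{1/4}$ | $\theta^{3/4}$ |

*Table 1. Optimal ratios up to logarithmic factors, when $d$ and $T$ are sufficiently large polynomials in $\theta$.*

The main obstacle is that multiplicative updates control movement in $\ell_1$, whereas an offline schedule can move far in $\ell_1$ at little cost in the given norm. Our framework therefore applies the updates to an auxiliary vector, chosen so that every cheap schedule has a slowly moving representation.

**Learning-augmented results.** Adding one scalar variable lets the same algorithms use black-box advice. The resulting trade-off is optimal up to polylogarithmic factors for every monotone norm. It is optimal up to constants for the worst norm, when $d$ and $T$ are large and $T\le d^{O(1)}$ (Theorems 4.1 and 4.2). These results concern orders of growth and do not determine the exact frontier near consistency $1$.

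**Case study.** In Section 5 we evaluate the characterization for $\ell_p$ norms in every dimension.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Write $|x|=\|x\|_1$ and $x(B)=\sum_{i\in B}x_i$. Vector inequalities, $(\cdot)_+$ and $\operatorname{abs}(\cdot)$ are coordinatewise.

At each step $t\in[T]$, the player sees a cost function $g_t$ and irrevocably chooses $x_t\in\mathbb R^d$. With $x_0=x_{T+1}=0$, the offline problem is

$$
\min\ \underbrace{\sum_{t=1}^Tg_t(x_t)}_{\text{purchasing cost }G(x)}+\underbrace{\sum_{t=1}^{T+1}\|x_t-x_{t-1}\|}_{\text{switching cost }S(x)}
\qquad\text{s.t.}\qquad\sum_{t=1}^T|x_t|=1,\quad 0\le x_t\le r_t .
$$

For $d=1$ this is OCS-min [14].

**Assumptions and additional notation.** The player knows $T$, $L$, $U$, the norm, and the rate limits $r_t$, which satisfy $\sum_t|r_t|\ge1$. Each $g_t$ is convex on $\mathbb R^d_+$, has $g_t(0)=0$, and satisfies

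$$L|v|\le g_t(x+v)-g_t(x)\le U|v|\qquad\text{for all }x,v\ge0,$$

where $L>0$. Costs need not be separable.

Let $\beta=\max_i\|\mathbf e_i\|$, so that $\|v\|\le\beta|v|$. We assume $\beta\le U/2$, which follows from the assumption $\beta<(U-L)/2$ of [14, 15]. Every feasible schedule then costs between $L$ and $2U$. Set

$$\theta=U/L,\qquad b=\beta/L,\qquad \Lambda=\ln(1+2dT),\qquad H=\log_2(2dT\theta).$$

A norm is *monotone* if $\operatorname{abs}(x)\le\operatorname{abs}(y)$ implies $\|x\|\le\|y\|$.

As in [14], an algorithm may produce a *plan* that buys less than one unit. A *compulsory trade* makes up the difference once the remaining rate limits leave no choice (Lemma A.1).

**Competitive analysis.** An algorithm is $\alpha$-competitive if $\mathrm{ALG}\le\alpha\cdot\mathrm{OPT}$ on every instance. Our algorithms are deterministic. Our lower bounds use linear costs and no rate limits. They also apply to randomized algorithms against an oblivious adversary: by convexity, playing the expected decisions is feasible and costs no more.

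### 2.2 Background: Thresholds and Regularization

**Thresholds.** Pseudo-cost algorithms [14, 21] credit each unit bought at a threshold price, and minimize cost minus credit. We do the same, with a constant threshold.

**Regularization.** The shifted entropy below comes from Buchbinder, Chen and Naor [7]. Bhattacharya et al. [4] use entropic projections to chase packing and covering constraints in $\ell_1$. They note that in $\ell_p$ with $p>1$, the ratio for that problem is polynomial in the dimension. Our bound on upward movement in Lemma A.7 is the standard one from these papers.

Growing a commitment multiplicatively from a tiny seed goes back at least to Awerbuch et al. [2]. It also underlies comparator-adaptive learning with switching costs [22]. Combining two strategies while strongly favoring one appears in [9, 13].

## 3 Competitive Algorithms

### 3.1 The Lifted Ramping (LIFT) framework

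An *instantiation* of LIFT consists of:

- a price $\lambda>0$ and weights $\omega_1,\dots,\omega_N\ge0$;
- a closed convex set $\mathcal C\subseteq\mathbb R^d_+\times\mathbb R^N_+$ that contains $(0,0)$, with $|z|\le2|x|$ for all $(x,z)\in\mathcal C$;
- a continuous convex penalty $P\ge0$ on $\mathbb R^N_+$ with $P(0)=0$.

With $\delta=1/(NT)$, define

$$D(z,z')=\sum_{j=1}^N\omega_j\Big[(z_j+\delta)\ln\frac{z_j+\delta}{z'_j+\delta}-z_j+z'_j\Big]\ge0 .$$

> **Algorithm 1 (LIFT).** Start with $z_0=0$ and $w_0=0$. When $g_t$ arrives:
>
> 1. Let $(x_t,z_t)$ minimize $g_t(x)+P(z)-\lambda|x|+D(z,z_{t-1})$ over $(x,z)\in\mathcal C$ with $x\le r_t$ and $|x|\le1-w_{t-1}$.
> 2. Plan to buy $x_t$, and set $w_t=w_{t-1}+|x_t|$.

**Intuition.** Call $(u_t)$ a *lift* of a schedule $(y_t)$ if $(y_t,u_t)\in\mathcal C$ and $P(u_t)=0$ for all $t$. With $u_0=0$, its upward movement is

$$V(u)=\sum_{t=1}^T\sum_j\omega_j(u_{t,j}-u_{t-1,j})_+ .$$

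LIFT spends about $\lambda$ on its plan. The fraction it leaves to the compulsory trade is at most about $(G(y)+V(u))/\lambda$, up to a logarithm. A good instantiation therefore needs two properties. Slow movement of $z$ must imply a small switching cost for $x$, and every cheap schedule must have a slowly moving lift.

Both of our instantiations take a parameter $\eta\ge1$, which is roughly the plan's budget in units of $L$.

### 3.2 Solving $\mathrm{OCS}_d$ for arbitrary norms

Here $z$ is an anchor, and the decision may move freely in a small ball around it.

**Definition 3.1 (LIFT-any).** Set $\lambda=\eta L$, $N=d$, $\omega_j=\beta^2/\lambda$, $P=0$, and

$$\mathcal C=\{(x,z)\ge0:\ \|x-z\|\le\lambda|x|,\ \ |z|\le2|x|\}.$$

This set is convex because $|\cdot|$ is linear on the nonnegative orthant.

**Theorem 3.2.** *For every norm, LIFT-any is $26\eta$-competitive when*

$$\eta=\max\Big\{\sqrt\theta,\ \min\big\{b,\ (\theta b^2\Lambda)^{1/4}\big\}\Big\}.$$

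*Proof sketch.* The divergences paid by the algorithm total $O(\lambda)$, and they bound the anchor's movement. To lift an offline schedule $y$, we reset its anchor only when the pair leaves $\mathcal C$. The anchors used have total mass at most $2S(y)/\lambda$, however far $y$ moves in $\ell_1$. The full proof is in Appendices A.1 and A.2.

This is compatible with the lower bounds of [14, 15]. It shows that when $b\gg\sqrt\theta$, a ratio of order $b$ requires $\Lambda=\Omega(b^2/\theta)$.

**Theorem 3.3.** *Let $\theta\ge3$, $d\ge\theta^{20}$, $T\ge2\theta^2$ and $0<\beta\le U/2$. There is a norm on $\mathbb R^d$ with this value of $\beta$ for which every algorithm has competitive ratio at least*

$$\tfrac1{44}\max\Big\{\sqrt\theta,\ \min\big\{b,\ (\theta b^2\ln d)^{1/4}\big\}\Big\}.$$

*Proof sketch.* We place a cube inside the convex hull of few sign vectors, and use prices to make the player chase its faces, as in [6, 11]. A player who buys during this chase pays heavily, and the adversary then offers price $L$. A player who waits is left with price $U$. The full proof is in Appendix A.4.

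When also $T\le d^{O(1)}$, the two theorems match up to a constant factor, including their dependence on $d$.

### 3.3 Solving $\mathrm{OCS}_d$ for every monotone norm

**Definition 3.4 (Profile of a monotone norm).** The *capacity* of $B\subseteq[d]$ is $\kappa(B)=\max\{x(B):\|x\|\le1\}$. For $\eta\ge1$, let

$$\Gamma(\eta)=\max\Big\{UR\,\kappa(B_1\cup\dots\cup B_R)\ :\ \kappa(B_j)\le\frac1{\eta LR}\text{ for all }j\Big\}.$$

The maximum is over integers $R\ge1$ and disjoint, possibly empty, sets $B_1,\dots,B_R$. Define

$$\alpha^\star=\inf\{\eta\ge\sqrt\theta:\ \Gamma(\eta)\le\eta\}.$$

The profile is large when several blocks are expensive to switch separately but cheap to switch together. It is nonincreasing in $\eta$.

Capacity is monotone and subadditive, and a nonempty set has capacity at least $1/\beta$. Any admissible family with a nonempty block therefore has $R\le b/\eta$. It follows that

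$$\Gamma(\eta)=0\ \text{ for }\eta>b,\qquad\Gamma(\eta)\le\frac{\theta b}{\eta^2},\qquad\alpha^\star\le\max\{\sqrt\theta,(\theta b)^{1/3}\}.\tag{1}$$

Our algorithm writes its decision as a sum of copies that ramp at different speeds.

**Definition 3.5 (LIFT-mono).** Let $a_0=0$, and $a_i=2^{i-1}\eta L$ for $i\ge1$. Let $J$ be the least positive integer with $a_J\ge\beta$, and set $\lambda=J\eta L$. The auxiliary vector is $z=(z^0,\dots,z^J)$ with $z^i\in\mathbb R^d_+$. Each coordinate of $z^i$ has weight $a_i/\sqrt H$. Set

$$\mathcal C=\Big\{(x,z)\ge0:x=\sum_iz^i\Big\},\qquad P(z)=\big(\Psi(z)-\lambda|z|\big)_+,$$

where, with $\|\cdot\|_*$ denoting the dual norm,

$$\Psi(z)=\max_{\zeta\ge0,\ \|\zeta\|_*\le1}\ \sum_{i=0}^J\big\langle(\zeta-a_i\mathbf 1)_+,\,z^i\big\rangle .$$

Thus $\Psi$ measures the switching cost left unpaid when copy $i$ is charged $a_i$ per unit.

**Theorem 3.6.** *For every monotone norm, LIFT-mono with $\eta=2\alpha^\star$ is $O(H^{3/2}\alpha^\star)$-competitive.*

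*Proof sketch.* We write the offline schedule as a sum of constant vectors held on dyadic time intervals. A greedy procedure splits each vector among the copies, sending expensive blocks to slow copies. The profile bounds the resulting movement. The full proof is in Appendices A.1 and A.3.

**Theorem 3.7.** *Let $\theta\ge3$ and $T\ge3\theta$. For every monotone norm, in every dimension, every algorithm has competitive ratio at least $\alpha^\star/22$.*

*Proof sketch.* The blocks that define $\Gamma$ become expensive one at a time in random order, much as in the uniform-metric bound of [5]. The player pays for each block separately, while the offline schedule switches half of them together. The full proof is in Appendix A.4.

## 4 Learning-augmented Algorithms

### 4.1 Advice Model

We use the black-box model of [14]. Along with $g_t$, the player receives a suggested decision $\hat x_t$. The suggestions form a feasible schedule, whose cost is $\mathrm{ADV}$. *Consistency* is the competitive ratio when this schedule is optimal. *Robustness* is the competitive ratio over all feasible advice.

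### 4.2 LIFT-Advice: incorporating decision advice

Averaging the advice with a robust plan buys only part of what either one buys, and the rest may cost $U$ per unit. We instead offer the advice to LIFT as one more direction in which to buy.

Let $\nu_t$ be the cost of following the advice through step $t$ and then switching off, with $\nu_0=0$. This sequence is nondecreasing by the triangle inequality. From the first step with $\nu_t>U/\eta$ onward, replace the advice by zero. Call the resulting sequence $h_t$, let $\nu_t$ refer to $h$ from now on, and set

$$c_t=\lambda\Big(\frac1\eta+\frac{\eta\nu_t}U\Big).$$

> **Algorithm 2 (LIFT-Advice).** Start with $z_0=0$, $w_0=0$ and $\mu_0=1$. At step $t$, write $\bar x=x+\mu h_t$ and
> $$f_t(x,z,\mu)=\big(g_t(\bar x)-g_t(h_t)\big)_++P(z)-\lambda|\bar x| .$$
>
> 1. Let $(x_t,z_t,\mu_t)$ minimize $f_t(x,z,\mu)+D(z,z_{t-1})+\frac12c_t\mu^2-c_{t-1}\mu_{t-1}\mu$ over $(x,z)\in\mathcal C$ and $\mu\in[0,1]$ with $\bar x\le r_t$ and $|\bar x|\le1-w_{t-1}$.
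> 2. Plan to buy $\bar x_t=x_t+\mu_th_t$, and set $w_t=w_{t-1}+|\bar x_t|$.

**Theorem 4.1.** *Let $\eta\ge1$.*

*(a) For every norm, LIFT-Advice with Definition 3.1 costs at most $21\eta\cdot\mathrm{ADV}$. Its robustness is at most*

$$15\eta+\frac{7\theta}\eta+\frac{4\theta b^2\Lambda}{\eta^3}\,\mathbf 1[\eta<b].$$

*(b) For every monotone norm, LIFT-Advice with Definition 3.5 costs at most $O(H^{3/2}\eta)\cdot\mathrm{ADV}$. Its robustness is $O\big(H^{3/2}(\eta+\theta/\eta+\Gamma(\eta))\big)$.*

Robustness is also always at most $2\theta$.

**Theorem 4.2.** *Let $\theta\ge3$.*

*(a) Let $d\ge\theta^{20}$, $T\ge2\theta^2$ and $1\le\eta\le b$. For some norm with this value of $b$, every algorithm with consistency below $\eta/32$ has robustness at least $\frac1{44}\min\{\theta,\ \theta b^2\ln d/\eta^3\}$.*

*(b) Let $T\ge3\theta$ and $1\le\eta\le\theta$. For every monotone norm, every algorithm with consistency below $\eta/8$ has robustness at least $\max\big\{\frac{\theta}{8\eta},\ \frac1{22}\min\{\theta,\Gamma(\eta)\}\big\}$.*

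The proofs are in Appendices A.2–A.4. For $\eta<\alpha^\star$ we have $\eta\le\theta/\eta+\Gamma(\eta)$. In this range, the trade-off for a monotone norm is therefore the curve

$$\eta\ \mapsto\ \min\{\theta,\ \theta/\eta+\Gamma(\eta)\},$$

up to a factor $O(H^{3/2})$ in each coordinate.

## 5 Case Study: $\ell_p$ Switching Costs

**Corollary 5.1.** *Let $\|\cdot\|=\beta\|\cdot\|_p$ with $1\le p\le\infty$, and put $\gamma=1-1/p$. Then $\Gamma(\eta)=\Theta\big(\frac\theta\eta\min\{d,b/\eta\}^\gamma\big)$ for $1\le\eta\le b$, and*

$$\alpha^\star=\Theta\Big(\sqrt\theta+\min\big\{\sqrt{\theta d^{\gamma}},\ (\theta b^\gamma)^{1/(2+\gamma)}\big\}\Big).$$

*Proof.* A nonempty set of size $n$ has capacity $n^\gamma/\beta$. If the largest block has size $n$, admissibility says that $Rn^\gamma\le b/\eta$. The family's value is then at most

$$\frac U\beta R\min\{d,Rn\}^\gamma\le\frac U\beta Rn^\gamma\min\{d,R\}^\gamma\le\frac\theta\eta\min\{d,b/\eta\}^\gamma .$$

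Taking $R=\lfloor b/\eta\rfloor$ with $\min\{d,R\}$ singleton blocks attains at least a quarter of this bound.

If $b\le\sqrt\theta$, then $\alpha^\star=\sqrt\theta$ by (1), in agreement with the formula. Otherwise, solve $\eta^2=\theta\min\{d,b/\eta\}^\gamma$. The solution is the displayed minimum, and it lies in $[\sqrt\theta,b]$. ∎

Together with (1) and Section 3, this proves Table 1. For example, take the Euclidean norm with $\beta=\Theta(U)$. Then $\alpha^\star$ grows as $\sqrt\theta\,d^{1/4}$ until $d$ reaches order $\theta^{2/5}$, and remains of order $\theta^{3/5}$ afterward.

## 6 Conclusion

On horizons of polynomial length, the norm determines the exponent of the competitive ratio for multidimensional online conversion. For monotone norms, a single profile describes both the optimal ratio and the value of advice, up to polylogarithmic factors.

Several questions remain. We have identified the worst case among non-monotone norms, but have not characterized them individually. The gap $O(H^{3/2})$ for monotone norms may be reducible. Finally, each step of LIFT is a convex program, but we make no running-time claim, since $\Psi$ may be hard to evaluate for a general monotone norm.

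## Appendix A: Proofs

When $h\equiv0$, the variable $\mu$ decouples and Algorithm 2 becomes Algorithm 1. We therefore analyze Algorithm 2 only. Every upper bound below that does not mention $\mathrm{ADV}$ also holds for $h\equiv0$. We write $\Delta x_t=x_t-x_{t-1}$, and similarly for other sequences.

### A.1 Analysis of the framework

**Lemma A.1.** *A plan $0\le\bar x_t\le r_t$ of total mass $Q\le1$ can be completed online at additional cost at most $2U(1-Q)$.*

*Proof.* Follow the plan until the first step $t$ at which doing so would leave more than $\sum_{i>t}|r_i|$ to buy. At that step, buy a vector between $\bar x_t$ and $r_t$ that leaves exactly this amount. Such a vector exists because at most $\sum_{i\ge t}|r_i|$ remained before the step. Afterward, buy $r_i$ at each step $i$. If no such step occurs, then $Q=1$.

The added purchases are nonnegative and have mass $1-Q$. They cost at most $(U+2\beta)(1-Q)$. ∎

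**Lemma A.2.** *For every instantiation and every $\eta\ge1$,*

$$\sum_{t=1}^T\Big[\big(g_t(\bar x_t)-g_t(h_t)\big)_++P(z_t)+D(z_t,z_{t-1})\Big]\le2\lambda.\tag{2}$$

*For every feasible schedule $y$ with a lift $u$,*

$$\mathrm{ALG}\le2\lambda+S(x)+\frac{5U}\eta+\frac{2U}\lambda\Big(G(y)+\ln(1+2NT)\,V(u)\Big).\tag{3}$$

*For feasible advice,*

$$\mathrm{ALG}\le2\lambda+S(x)+6\eta\cdot\mathrm{ADV}.\tag{4}$$

*Proof.* Each step minimizes a continuous convex function over a nonempty compact convex set, so a minimizer exists. Put

$$Q=w_T,\qquad \phi_{t,j}=\omega_j\ln(1+z_{t,j}/\delta),\qquad \xi_t=c_t\mu_t .$$

Since $|z_t|\le2$, we have $0\le\phi_{t,j}\le\omega_j\ln(1+2NT)$.

*Step 1: a comparison inequality.* Fix $\bar\mu\in\{0,1\}$, and let $(y_t,u_t,\bar\mu)$ satisfy the constraints of step $t$. If $Q<1$, the constraint $|\bar x|\le1-w_{t-1}$ is slack at every step. By convexity, the comparator then need not satisfy that constraint. First-order optimality gives

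$$f_t(x_t,z_t,\mu_t)\le f_t(y_t,u_t,\bar\mu)+\langle\Delta\phi_t,u_t-z_t\rangle+\Delta\xi_t\,(\bar\mu-\mu_t).$$

We sum over $t$ using three estimates. First, direct expansion shows that

$$\langle\Delta\phi_t,z_t\rangle=D(z_t,z_{t-1})+D(0,z_t)-D(0,z_{t-1}).$$

Hence $\sum_t\langle\Delta\phi_t,z_t\rangle\ge\sum_tD(z_t,z_{t-1})$.

Second, set $u_{T+1}=0$. Total upward and downward movement are then equal, so

$$\sum_t\langle\Delta\phi_t,u_t\rangle=\sum_t\langle\phi_t,u_t-u_{t+1}\rangle\le\ln(1+2NT)\,V(u).$$

Third, because $c_t$ is nondecreasing,

$$\Delta\xi_t\,\mu_t\ge\frac{\xi_t^2-\xi_{t-1}^2}{2c_t}\ge\frac{\xi_t^2}{2c_t}-\frac{\xi_{t-1}^2}{2c_{t-1}}.$$

Using $\xi_0=c_0$, we get $\sum_t\Delta\xi_t(\bar\mu-\mu_t)\le\bar\mu(\xi_T-c_0)-\xi_T^2/(2c_T)+c_0/2$. Altogether,

$$\sum_t\big[f_t(x_t,z_t,\mu_t)+D(z_t,z_{t-1})\big]\le\sum_tf_t(y_t,u_t,\bar\mu)+\ln(1+2NT)V(u)+\begin{cases}c_0/2&\bar\mu=0,\\(c_T-c_0)/2&\bar\mu=1.\end{cases}\tag{5}$$

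*Step 2: three comparators.* With the comparator $(0,0,0)$, inequality (5) bounds the left side of (2) by $\lambda Q+\lambda/(2\eta)\le2\lambda$.

The next two bounds are trivial if $Q=1$, so assume $Q<1$. The left side of (5) is at least $-\lambda Q$. The comparator $(y_t,u_t,0)$ gives

$$1-Q\le\frac{G(y)+\ln(1+2NT)V(u)}\lambda+\frac1{2\eta}.\tag{6}$$

For feasible advice we also have

$$1-Q\le\eta\cdot\mathrm{ADV}/U.\tag{7}$$

Indeed, if the advice was truncated, the right side exceeds $1$. Otherwise the comparator $(0,0,1)$ gives $\lambda(1-Q)\le(c_T-c_0)/2=\lambda\eta\,\mathrm{ADV}/(2U)$.

*Step 3: the cost of using the advice.* Let $K=\min\{\eta\nu_T,U/\eta\}$. By the truncation rule, $G(h)+S(h)=\nu_T\le K$.

If $\mu_t>0$, decreasing $\mu$ preserves feasibility and does not increase $g_t(\bar x)$. Optimality thus implies $c_t\Delta\mu_t\le\Delta\xi_t\le\lambda|h_t|$. Since $\|h_t\|\le\nu_t$ and $\lambda\nu_t/c_t\le K$,

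$$\sum_t(\Delta\mu_t)_+\|h_t\|\le K\sum_t|h_t|\le K .$$

Summation by parts gives

$$-\sum_{t=1}^T\Delta\mu_t\|h_t\|=\sum_{t=0}^T\mu_t\big(\|h_{t+1}\|-\|h_t\|\big)\le S(h).$$

Now use $|\Delta\mu_t|=2(\Delta\mu_t)_+-\Delta\mu_t$ and $\Delta(\mu h)_t=\Delta\mu_t\,h_t+\mu_{t-1}\Delta h_t$. They yield $S(\mu h)\le2S(h)+2K$.

By (2), $G(\bar x)\le2\lambda+G(h)$. Lemma A.1 therefore gives

$$\mathrm{ALG}\le2\lambda+S(x)+4K+2U(1-Q).$$

Substituting $K\le U/\eta$ and (6) proves (3). Substituting $K\le\eta\,\mathrm{ADV}$ and (7) proves (4). ∎

### A.2 Upper bounds for arbitrary norms

**Lemma A.3.** *Under Definition 3.1, $S(x)\le13\lambda$.*

*Proof.* For $s,s'>0$, Taylor's theorem gives $s\ln(s/s')-s+s'\ge(s-s')^2/(2\max\{s,s'\})$. By the AM–GM inequality,

$$\beta|s-s'|\le\frac{\beta^2}\lambda\Big(s\ln\frac s{s'}-s+s'\Big)+\frac\lambda2\max\{s,s'\}.$$

Apply this with $s=z_{t,j}+\delta$ and $s'=z_{t-1,j}+\delta$, and sum over $t$ and $j$. By (2) and $\sum_t|z_t|\le2$,

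$$\beta\sum_{t\le T}|\Delta z_t|\le2\lambda+\tfrac\lambda2(4+dT\delta)=4.5\lambda .$$

The definition of $\mathcal C$ gives $\|\Delta x_t\|\le\lambda|x_t|+\lambda|x_{t-1}|+\beta|\Delta z_t|$. The first $T$ moves therefore cost at most $6.5\lambda$. By the triangle inequality, so does the final return to $0$. ∎

**Lemma A.4.** *Under Definition 3.1, every feasible schedule $y$ has a lift with $V(u)\le2\beta^2S(y)/\lambda^2$. If $\lambda\ge\beta$, then $u\equiv0$ is a lift.*

*Proof.* The second claim follows from $\|y_t\|\le\beta|y_t|$.

For the first, set $u_t=u_{t-1}$ if $(y_t,u_{t-1})\in\mathcal C$, and otherwise *reset* $u_t=y_t$. This is a lift. Let $t_1<t_2<\cdots$ be the reset times, and let $t_0=0$. At time $t_i$, one of the two constraints defining $\mathcal C$ fails for the pair $(y_{t_i},y_{t_{i-1}})$. In either case,

$$|y_{t_i}|\le\tfrac12|y_{t_{i-1}}|+\|y_{t_i}-y_{t_{i-1}}\|/\lambda .$$

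Summing gives $\sum_i|y_{t_i}|\le2S(y)/\lambda$. Each reset adds at most $(\beta^2/\lambda)|y_{t_i}|$ to $V(u)$. ∎

*Proof of Theorems 4.1(a) and 3.2.* Let $y$ be optimal, and substitute Lemmas A.3 and A.4 into (3) and (4). Since $\lambda=\eta L$ and $L\le\mathrm{OPT}\le\mathrm{ADV}$, this gives Theorem 4.1(a).

For the value of $\eta$ in Theorem 3.2, we have $\theta/\eta\le\eta$. If $\eta<b$, we also have $\eta^4\ge\theta b^2\Lambda$. The robustness bound, which holds for $h\equiv0$, is then at most $(15+7+4)\eta$. ∎

### A.3 Upper bounds for monotone norms

On nonnegative vectors, $\Psi$ is convex, monotone and subadditive, since it is a maximum of linear functions with nonnegative coefficients. Monotonicity of the norm gives $\|v\|=\max\{\langle\zeta,\operatorname{abs}(v)\rangle:\zeta\ge0,\ \|\zeta\|_*\le1\}$.

**Lemma A.5 (Splitting across copies).** *Every $v\ge0$ can be written as $v^0+\dots+v^J$, with $v^i\ge0$, so that*

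$$\Psi(v^0,\dots,v^J)\le\lambda|v|\qquad\text{and}\qquad\sum_ia_i|v^i|\le\frac{2\lambda\Gamma(\eta)}U\|v\| .$$

*Proof.* We assign coordinates to copies in stages $l=J-1,\dots,1$. Put $R_l=2^{l-1}$, so that $a_l=\eta LR_l$. In stage $l$, while some set $B$ of unassigned coordinates satisfies

$$\kappa(B)\le1/a_l\qquad\text{and}\qquad v(B)>|v|/R_l,$$

assign $B$ to copy $l+1$. After the last stage, assign the remaining coordinates to copy $0$. Let $v^i$ be the restriction of $v$ to the coordinates of copy $i$.

Stage $l$ chooses fewer than $R_l$ disjoint sets. Padded with empty sets, they form an admissible family in Definition 3.4. Their union $E$ therefore has $UR_l\,\kappa(E)\le\Gamma(\eta)$, and

$$a_{l+1}|v^{l+1}|=2\eta LR_l\,v(E)\le2\eta LR_l\,\kappa(E)\|v\|\le\frac{2\eta L\,\Gamma(\eta)}U\|v\| .$$

Summing over the stages proves the second claim.

For the first, fix $\zeta\ge0$ with $\|\zeta\|_*\le1$. Its coordinates are at most $\beta\le a_J$. Let $E_l$ consist of the coordinates $j$ that have $\zeta_j>a_l$ and belong to a copy $i\le l$. Slicing $\zeta$ at the levels $a_l$ gives

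$$\sum_i\big\langle(\zeta-a_i\mathbf 1)_+,v^i\big\rangle\le\sum_{l=0}^{J-1}(a_{l+1}-a_l)\,v(E_l).$$

The term $l=0$ is at most $\eta L|v|$. For $l\ge1$ we have $a_l\mathbf 1_{E_l}\le\zeta$, so $\kappa(E_l)\le1/a_l$. All of $E_l$ was unassigned when stage $l$ ended, so $v(E_l)\le|v|/R_l$. Since $a_{l+1}-a_l=\eta LR_l$, this term is also at most $\eta L|v|$. The sum is at most $\lambda|v|$. ∎

**Lemma A.6 (Splitting across time).** *Under Definition 3.5, every feasible schedule $y$ has a lift with $V(u)\le4\sqrt H\,\lambda\Gamma(\eta)S(y)/U$.*

*Proof.* Extend $y$ by zeros to the times $0,\dots,2^k-1$, where $k=\lceil\log_2(T+1)\rceil\le H$. For a dyadic interval $I$, let $\underline y_I$ be the coordinatewise minimum of $y_t$ over $t\in I$. On the full interval this minimum is $0$, because $y_0=0$.

For every other dyadic interval $I$, with parent $I'$, put $v_I=\underline y_I-\underline y_{I'}\ge0$. Telescoping gives $y_t=\sum_{I\ni t}v_I$. Moreover,

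$$v_I\le\sum_{t:\ t-1,\,t\in I'}\operatorname{abs}(\Delta y_t).$$

By monotonicity of the norm, each of the $k$ levels contributes at most $2S(y)$ to $\sum_I\|v_I\|$. Hence $\sum_I\|v_I\|\le2HS(y)$.

Split each $v_I$ by Lemma A.5, and set $u_t^i=\sum_{I\ni t}v_I^i$. Then $\sum_iu^i_t=y_t$, and subadditivity gives $\Psi(u_t)\le\lambda|y_t|$. Thus $u$ is a lift. Each $v_I$ is switched on once, so

$$V(u)\le\frac1{\sqrt H}\sum_I\sum_ia_i|v^i_I|\le\frac1{\sqrt H}\cdot\frac{2\lambda\Gamma(\eta)}U\cdot2HS(y).\qquad∎$$

**Lemma A.7.** *Under Definition 3.5, $S(x)\le14\sqrt H\lambda$.*

*Proof.* Fix $\mu=\mu_t$ and substitute $x=\sum_iz^i$. Up to a constant, the objective at step $t$ is

$$\big(g_t(\bar x)-g_t(h_t)\big)_++\max\{\Psi(z),\lambda|z|\}-2\lambda|z|+D(z,z_{t-1}).$$

Decreasing a positive coordinate of $z$ preserves feasibility and does not increase the first two terms. So whenever $z_{t,j}>0$, optimality implies

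$$\omega_j\ln\frac{z_{t,j}+\delta}{z_{t-1,j}+\delta}\le2\lambda .$$

The inequality $s-s'\le s\ln(s/s')$ then gives $\omega_j(\Delta z_{t,j})_+\le2\lambda(z_{t,j}+\delta)$. Since $\sum_t|z_t|\le1$ and $NT\delta=1$, we obtain $V(z)\le4\lambda$. With $z_{T+1}=0$, it follows that

$$\sum_{t=1}^{T+1}\sum_ia_i|\Delta z^i_t|\le8\sqrt H\lambda .$$

Next, use $\zeta\le a_i\mathbf 1+(\zeta-a_i\mathbf 1)_+$ and $\operatorname{abs}(\Delta z_t)\le z_t+z_{t-1}$ in the dual formula for the norm. This gives

$$\|\Delta x_t\|\le\sum_ia_i|\Delta z_t^i|+\Psi(z_t)+\Psi(z_{t-1}).$$

Finally, $\sum_t\Psi(z_t)\le\lambda+\sum_tP(z_t)\le3\lambda$ by (2). Hence $S(x)\le8\sqrt H\lambda+6\lambda$. ∎

*Proof of Theorems 4.1(b) and 3.6.* Substitute Lemmas A.6 and A.7 into (3) and (4), with $y$ optimal and $\lambda=J\eta L$. This gives

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le16\sqrt HJ\eta+\frac{7\theta}\eta+8\sqrt H\ln(1+2NT)\,\Gamma(\eta),\qquad\frac{\mathrm{ALG}}{\mathrm{ADV}}\le(16\sqrt HJ+6)\eta .$$

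Here $J\le2+\log_2\theta$ and $N=(J+1)d$, so both $J$ and $\ln(1+2NT)$ are $O(H)$. This proves Theorem 4.1(b).

For $\eta=2\alpha^\star$ we have $\theta/\eta\le\eta$. Since $\Gamma$ is nonincreasing, we also have $\Gamma(\eta)\le\eta$. Taking $h\equiv0$ proves Theorem 3.6. ∎

### A.4 Lower bounds

Throughout, $\theta\ge3$. A *prefix* is a sequence of $n\le T-\theta$ linear cost functions with prices in $[3L,U]$. It is followed either by the *cheap ending*, in which all prices are $L$, or by the *expensive ending*, in which all prices are $U$.

For a given norm and length $n$, fix the advice $\hat x$ to be a cheapest schedule for the cheap ending among those that buy nothing in the prefix. Spreading the purchase evenly over the ending shows that its cost $C$ is at most $L+2\beta/\theta\le2L$.

With the cheap ending, $\hat x$ is optimal *after every prefix*. To see this, take a schedule that buys mass $q$ in the prefix. Deleting those purchases saves at least $3Lq$. By homogeneity, what remains costs at least $(1-q)C$. The schedule therefore costs at least $C$.

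**Lemma A.8 (Two endings).** *Fix a deterministic algorithm that receives $\hat x$, and a distribution on prefixes of length $n$. Let $Q$ be the mass it buys in the prefix. Suppose that:*

1. *its expected cost during the prefix is at least $\tau\,\mathbb EQ$;*
2. *with probability at least $1/2$, some schedule buys the whole unit within the prefix at total cost at most $F$.*

*Then its consistency is at least $\tau/(8L)$, or its robustness is at least $U/(2F)$.*

*Proof.* If $\mathbb EQ\ge1/4$, the algorithm pays at least $\tau/4$ on some prefix. Append the cheap ending. The advice is then optimal, and $\mathrm{OPT}\le2L$.

Otherwise, some prefix satisfying the event in condition 2 has $Q<1/2$. Append the expensive ending. Then $\mathrm{ALG}\ge U/2$ and $\mathrm{OPT}\le F$. ∎

**Lemma A.9 (Constant prices).** *For any norm, $T\ge3\theta$ and $1\le\eta\le\theta$, consistency below $\eta/8$ implies robustness at least $\theta/(8\eta)$.*

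*Proof.* Use $\lceil\theta\rceil$ steps in which every price is $\min\{3\eta L,U\}$. Lemma A.8 applies with $\tau=\eta L$ and $F=4\eta L$. ∎

*Proof of Theorem 4.2(b).* By Lemma A.9, it remains to treat the term involving $\Gamma$, and we may assume $\Gamma(\eta)>0$. Let $B_1,\dots,B_R$ attain $\Gamma(\eta)$, and let $E$ be their union. Put $a=\eta LR$. Some block is nonempty, so $a\le\beta\le U/2$ and $R\le\theta/2$.

Choose a uniformly random permutation $\pi$ of $[R]$, and let $n=R+1$. At step $t$, the coordinates of $\bigcup_{j\ge t}B_{\pi(j)}$ have price $3L$. All other coordinates have price $U$.

*The online cost.* Let $s_t$ and $s'_t$ be the masses bought at step $t$ inside and outside this union. Note that $s_{R+1}=0$. The decision $x_t$ depends only on $\pi(1),\dots,\pi(t-1)$, so for $t\le R$,

$$\mathbb E\,x_t(B_{\pi(t)})\ge\mathbb Es_t/R .$$

The block $B=B_{\pi(t)}$ has capacity at most $1/a$, and lies outside the union at step $t+1$. Therefore

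$$\|x_{t+1}-x_t\|+\tfrac U2s'_{t+1}\ge a\big(x_t(B)-x_{t+1}(B)\big)+a\,x_{t+1}(B)=a\,x_t(B).$$

The other half of each purchasing cost $Us'_t$ is at least $(a/R)s'_t$. Summing, condition 1 holds with $\tau=a/R=\eta L$.

*The offline cost.* The first $\lceil R/2\rceil$ blocks and the last $\lceil R/2\rceil$ blocks together cover $E$, and their unions have the same distribution. By subadditivity, the last blocks have joint capacity at least $\kappa(E)/2$ with probability at least $1/2$.

In that event, monotonicity gives a vector $v\ge0$ supported on these blocks, with $|v|=1$ and $\|v\|\le2/\kappa(E)$. They have price $3L$ for the first $n'=\lfloor R/2\rfloor+1$ steps. Buying $v/n'$ in each of these steps costs at most

$$F=3L+\frac8{R\,\kappa(E)}=3L+\frac{8U}{\Gamma(\eta)}.$$

Since $U/(2F)\ge\min\{\theta,\Gamma(\eta)\}/22$, Lemma A.8 completes the proof. ∎

*Proof of Theorem 3.7.* An algorithm that ignores advice has consistency and robustness at most its competitive ratio. Lemma A.9 with $\eta=\sqrt\theta$ therefore gives the lower bound $\sqrt\theta/8$.

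If $\sqrt\theta\le\eta<\alpha^\star$, then $\Gamma(\eta)>\eta$, and so $\eta\le b\le\theta$ by (1). Theorem 4.2(b) gives the lower bound $\eta/22$. Let $\eta$ increase to $\alpha^\star$. ∎

For arbitrary norms, we need a polytope with few vertices that contains a large cube. The next lemma uses the standard construction of four-wise independent variables [12] and the fourth moment method [3].

**Lemma A.10.** *Let $m\ge2$ be a power of two, let $k\ge1$ be an integer, and put $\rho=1/\sqrt{3m}$. There is a set $W\subseteq\{\pm1\}^{mk}$ of size at most $2^km^4$ whose convex hull contains $[-\rho,\rho]^{mk}$.*

*Proof.* Evaluate a uniformly random polynomial of degree at most three at all points of the field with $m$ elements. Convert each value to a sign by a fixed balanced map. The resulting vector $\chi\in\{\pm1\}^m$ takes at most $m^4$ values, and its coordinates are unbiased and four-wise independent.

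For $\xi\in\mathbb R^m$, the variable $X=\langle\xi,\chi\rangle$ has $\mathbb EX^2=\|\xi\|_2^2$ and $\mathbb EX^4\le3\|\xi\|_2^4$. Hölder's inequality, $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, then gives

$$\mathbb E|X|\ge\|\xi\|_2/\sqrt3\ge\rho|\xi| .$$

Let $W$ consist of all vectors $(\pm\chi,\dots,\pm\chi)$, with the $k$ signs chosen freely. For $\xi=(\xi^1,\dots,\xi^k)\in\mathbb R^{mk}$,

$$\max_{v\in W}\langle\xi,v\rangle\ge\mathbb E\sum_i|\langle\xi^i,\chi\rangle|\ge\rho|\xi| .$$

The right side is the support function of the cube, so the convex hull contains the cube. ∎

*Proof of Theorem 4.2(a).* Choose a power of two $m$ with $2b^2/\eta^2\le m<4b^2/\eta^2$, and set

$$k=\min\big\{\lfloor\tfrac14\log_2d\rfloor,\ \lceil\eta^3/b^2\rceil\big\},\qquad n=mk .$$

Then $2\le m\le\theta^2$ and $k\ge1$. Also $n\le4\eta+4b^2/\eta^2\le2\theta+\theta^2\le T-\theta$. Take $\rho$ and $W$ from Lemma A.10. The choice of $m$ gives

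$$\eta L/4\le\beta\rho\le\eta L/2 .$$

*The norm.* Create one location for each triple $(j,\sigma,v)\in[n]\times\{\pm1\}\times W$. The number of triples is at most $4^km^5\le\sqrt d\,\theta^{10}\le d$.

Define an $n\times d$ matrix $A$ as follows. Its column $(j,\sigma,v)$ is $v$ with the $j$th entry replaced by $\sigma\rho$. Any remaining columns are zero. Set

$$\|x\|=\max\{\beta\|Ax\|_\infty,\ L|x|\}.$$

Since $\beta\ge L$ and $n\ge2$, we have $\max_i\|\mathbf e_i\|=\beta$.

*The online cost.* At step $j\le n$, choose a sign $\sigma_j$ with $\sigma_j(Ax_{j-1})_j\le0$. Give price $3L$ to the locations $(j,\sigma_j,\cdot)$ and price $U$ to all others. For a deterministic algorithm, this defines a single prefix.

Let $s_j$ and $s'_j$ be the masses bought at these two kinds of location. All entries of $A$ lie in $[-1,1]$, so $\sigma_j(Ax_j)_j\ge\rho s_j-s'_j$. Step $j$ therefore costs at least

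$$Us'_j+\beta(\rho s_j-s'_j)\ge\beta\rho(s_j+s'_j).$$

Condition 1 of Lemma A.8 holds with $\tau=\eta L/4$.

*The offline cost.* Write $\rho(\sigma_1,\dots,\sigma_n)=\sum_{v\in W}q_vv$ as a convex combination. At step $j$, buy $q_v/n$ at each location $(j,\sigma_j,v)$. This schedule $y$ buys one unit, and $Ay_j=\rho(\sigma_1,\dots,\sigma_n)/n$ for every $j\in[n]$.

The first term of the norm is thus charged only when $y$ switches on and off. The second term contributes at most $2L$ in total. The schedule costs at most

$$3L+2L+\frac{2\beta\rho}n\le5L+\frac{\eta^3L}{2kb^2}=:F.$$

Since $d\ge3^{20}$, we have $\lfloor\frac14\log_2d\rfloor\ge\frac14\ln d$. Consequently,

$$\frac U{2F}\ge\frac1{11}\min\Big\{\theta,\frac{\theta kb^2}{\eta^3}\Big\}\ge\frac1{44}\min\Big\{\theta,\frac{\theta b^2\ln d}{\eta^3}\Big\}.$$

Lemma A.8 completes the proof. ∎

*Proof of Theorem 3.3.* Let $\eta=\min\{b,(\theta b^2\ln d)^{1/4}\}$. If $\eta\le\sqrt\theta$, the bound $\sqrt\theta/8$ from Lemma A.9 suffices, and it holds for any norm.

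Otherwise $1\le\eta\le b$ and $\min\{\theta,\theta b^2\ln d/\eta^3\}\ge\eta$. For the norm of Theorem 4.2(a), every algorithm then has competitive ratio at least $\min\{\eta/32,\eta/44\}=\eta/44$. ∎
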